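\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem, mathptmx}

\newcommand{\Sig}{\mathit{Sig}}
\newcommand{\val}{\mathit{val}}
\newcommand{\HF}{\mathcal{H}}
\newcommand{\step}{\Rrightarrow}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Common Term Problem Is Undecidable\\ Modulo Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Common Term (CT)} problem, a dual of unification, asks for a
non-ground term on which two ground substitutions agree modulo an
equational theory. Free constants may occur in the substitutions but not in
the term. We prove that CT is undecidable modulo the single axiom
$x*y \approx y*x$, even with one constant and a fixed number of variables.
In other words, Post's correspondence problem is undecidable for unordered
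binary trees. Modulo the same axiom, the fixed point and common equation
problems are solvable in polynomial time, and CT is decidable if either
substitution is injective. For finite theories that are regular and flat,
we show that CT is either in polynomial time or undecidable, and that one
can decide which. We also show that CT modulo associativity and
commutativity becomes undecidable when one free unary symbol is added, so
decidability of CT is not preserved by disjoint unions of theories.
\end{abstract}

\section{Introduction}

In unification the terms are given and the substitution is unknown.
Ak\c{c}am, Hono and Narendran~\cite{AHN17} exchanged these roles, with loop
invariants in mind: the body of a loop is a substitution, and one looks for
an expression whose value it preserves. They formulated three problems,
which we state for a fixed equational theory~$E$ with signature $\Sig(E)$.

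\medskip\noindent{\large\bf Fixed Point Problem (FP)}
\begin{description}[align=left]
\item[Input:] A substitution $\theta$ with domain $X$.
\item[Question:] Is $\theta(t) \approx_E t$ for some non-ground
  $t \in T(\Sig(E),X)$?
\end{description}

\noindent{\large\bf Common Term Problem (CT)}
\begin{description}[align=left]
\item[Input:] Ground substitutions $\theta_1,\theta_2$ with domain $X$.
\item[Question:] Is $\theta_1(t) \approx_E \theta_2(t)$ for some non-ground
  $t \in T(\Sig(E),X)$?
\end{description}

\noindent{\large\bf Common Equation Problem (CE)}
\begin{description}[align=left]
\item[Input:] Substitutions $\theta_1,\theta_2$ with domain $X$.
\item[Question:] Is there a non-ground equation between terms
  $s,t \in T(\Sig(E),X)$, with $s \not\approx_E t$, such that
  $\theta_i(s) \approx_E \theta_i(t)$ for $i=1,2$?
\end{description}

\noindent
As in the examples of~\cite{AHN17}, the values of the substitutions may
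contain \emph{free constants}. These lie outside $\Sig(E)$, so they cannot
occur in the unknown terms.

The three problems have been studied for string rewriting
systems~\cite{AHN17,ACHNP21}. There CT is undecidable for the class of
dwindling convergent systems~\cite{AHN17}, and for one specially
constructed length-reducing convergent system~\cite{OND98}. We ask what
happens for the standard theories of one binary symbol. Three cases are
immediate. With no axioms, a product is a common term only if its factors
are, so it suffices to test the variables. Modulo associativity, CT is
Post's correspondence problem~\cite{Post}. (Its analogue for free groups
was recently shown undecidable by Carvalho~\cite{Carvalho}.) Modulo
associativity and commutativity~($AC$), CT is a linear programming problem.
The remaining case, which we have not found in the literature, is
\[ C \;=\; \{\, x*y \approx y*x \,\}. \]
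Unification modulo $C$ is in \textbf{NP}~\cite{BS01}, and one might expect
its dual to be easy as well. However, a common term can now exist even
though none of its proper subterms is one.

\medskip\noindent
\underline{Example 1}: Write $s^{[0]} = s$ and
$s^{[j+1]} = s^{[j]} * s^{[j]}$. Let
$\theta_1 = \{x \mapsto a,\ y \mapsto a^{[3]}\}$ and
$\theta_2 = \{x \mapsto a^{[1]},\ y \mapsto a\}$. Then
$t = (x * x^{[2]}) * (x^{[1]} * y)$ is a common term, since
\[ \theta_1(t) = (a * a^{[2]}) * (a^{[1]} * a^{[3]})
   \;\approx_C\; (a^{[1]} * a^{[3]}) * (a^{[2]} * a) = \theta_2(t). \]

The terms $x, x^{[1]}, x^{[2]}, y$ form a cycle: the $\theta_2$-image of
each is the $\theta_1$-image of the next. The usual way of building cyclic
operations from a commutative one folds such a cycle into a single term.

\begin{lemma}\label{fold}
Let $\theta_1,\theta_2$ be any substitutions and let $m$ be a power of~$2$.
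Suppose $\theta_2(t_i) \approx_C \theta_1(t_{i+1})$ for terms
$t_0,\dots,t_{m-1}$, with indices taken modulo $m$. Then
$\theta_1(t) \approx_C \theta_2(t)$ for some product $t$ of the~$t_i$.
\end{lemma}

\begin{proof}
If $m=1$, take $t_0$. If $m=2k$, the terms $t_i * t_{i+k}$, $0 \le i < k$,
satisfy the hypothesis with $k$ in place of $m$, because
$t_k * t_0 \approx_C t_0 * t_k$.
\end{proof}

Our main result is that CT is undecidable modulo $C$
(Theorem~\ref{main}). The table shows the resulting picture, with the new
entries in bold.

\begin{center}
\begin{tabular}{c|c|c|c|c}
no axioms & $A$ & $C$ & $AC$ & $AC$ and a free unary symbol\\ \hline
P & undecidable & \textbf{undecidable} & P & \textbf{undecidable}
\end{tabular}
\end{center}

\noindent
The same construction classifies CT for all finite theories that are
regular and flat (Theorem~\ref{dichotomy}). Modulo $C$, we also show that
FP and CE are in \textbf{P} (Theorems~\ref{fp} and~\ref{ce}) and that CT is
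decidable if one of the substitutions is injective
(Theorem~\ref{injective}).

The proof reads the pairs $\theta_1(x) \to \theta_2(x)$ as ground rewrite
rules that must cover all leaves of a tree at every step. Ground rewriting
is known to become undecidable when the choices of rules in different
subtrees are coordinated, by synchronized rules~\cite{FM01} or by a global
control state (see~\cite{Hague}). Here the choices are independent, and
disjoint subtrees share only the number of steps taken. This is enough
because of a theorem of Je\.{z} and Okhotin~\cite{JO10} on conjunctive
grammars over one letter. The extension to other theories uses a loop lemma
of Ol\v{s}\'ak~\cite{Olsak}.

\section{Definitions}

We follow~\cite{BN98} for terms and equational theories. All signatures and
sets of identities are finite. $T(\Sigma,X)$ is the set of terms over
$\Sigma$ and $X$. A substitution is specified on a finite non-empty set of
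variables, its \emph{domain}, and fixes all other variables. A symbol of
$\Sig(E)$ is \emph{free} if it occurs in no identity of $E$. A theory $E$
is said to be:
\begin{itemize}
\item[-] \emph{regular} if the two sides of each identity contain the same
  variables. Then so do any two $E$-equivalent terms.
\item[-] \emph{flat} if $\Sig(E)$ has no constants and each identity has the
  form $f(x_1,\dots,x_k) \approx g(y_1,\dots,y_l)$, where the $x_i$ and
  $y_j$ are variables, not necessarily distinct.
\end{itemize}

The theory $C$ has signature $\{*\}$ and is regular and flat. Two products
are $C$-equivalent exactly when their factors are, in one of the two
possible orders. Hence $\approx_C$ is decidable in polynomial time. A
substitution $\theta$ with domain $X$ is \emph{injective} if
$\theta(s) \approx_C \theta(t)$ implies $s \approx_C t$ for all
$s,t \in T(\{*\},X)$.

A \emph{walk} of length $m$ in a binary relation is a sequence of $m$
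consecutive steps. It is \emph{closed} if $m \ge 1$ and it ends where it
begins. Sets of numbers are added elementwise, and $1$ counts as a power
of~$2$.

We identify words over one letter with their lengths. A \emph{unary
conjunctive grammar} in binary normal form~\cite{Okh01} then has finitely
many nonterminals and finitely many productions of the forms
\[ A \to 1 \qquad\text{and}\qquad
   A \to (B_1 + B'_1) \,\&\, \cdots \,\&\, (B_k + B'_k) \quad (k \ge 1). \]
It assigns a set $L(A)$ of positive integers to each nonterminal: $L(A)$ is
the union, over the productions for $A$, of $\{1\}$ or
$\bigcap_i (L(B_i)+L(B'_i))$ respectively. These equations have a unique
solution, since membership of a number depends only on smaller numbers.

\section{Fixed Point Problem}

Modulo $C$, a fixed point can only come from a permutation of variables.

\begin{theorem}\label{fp}
A substitution $\theta$ with domain $X$ has a fixed point modulo $C$ if and
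only if it cyclically permutes $m$ variables of $X$, for some power $m$
of~$2$. Hence FP modulo $C$ is in \textbf{\textup{P}}.
\end{theorem}

\begin{proof}
For the ``if'' direction, apply Lemma~\ref{fold} to these variables, with
$\theta_1$ the identity and $\theta_2 = \theta$.

Conversely, if $\theta^m(t_1 * t_2) \approx_C t_1 * t_2$, then $\theta^m$
fixes or exchanges the two factors modulo $C$, so
$\theta^{2m}(t_1) \approx_C t_1$. Descending in a fixed point, we reach a
variable $x \in X$ with $\theta^m(x) = x$ for a power $m$ of~$2$. A
substitution never turns a non-variable into a variable, and $\theta$ fixes
the variables outside $X$. So all $\theta^i(x)$ belong to $X$, and they form
a cycle whose length divides~$m$.
\end{proof}

\section{Common Term Problem}

\subsection{Commutative CT problem}

We reduce from the following consequence of the theorem of Je\.{z} and
Okhotin. It is derived in the appendix.

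\begin{lemma}\label{grammar}
There is a unary conjunctive grammar $G$ in binary normal form, with
nonterminals $P$ and $Q$, such that the set
\[ W = \{\, n \ge 1 \mid L(P) \cap (L(Q)+n) \neq \emptyset \,\} \]
is $\Sigma^0_1$-complete.
\end{lemma}

Let $K$ be a set of constants, called \emph{atoms}, and let $R$ be a finite
set of rules $l \to r$ between ground terms over $*$ and $K$. Let
$\Rightarrow$ be the least relation on such terms that contains $R$ and
satisfies
\[ s_1 \Rightarrow s'_1 \text{ and } s_2 \Rightarrow s'_2
   \quad\text{imply}\quad s_1 * s_2 \Rightarrow s'_1 * s'_2 . \]
This relation does not use commutativity, and it allows no leaf to stay
idle. We use it to construct common terms.

To rule them out, we use a more permissive relation on sets. Let $\HF(K)$
be the least collection that contains the atoms and every non-empty finite
set of its own members. Atoms are not sets. The \emph{rank} of an atom is
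$0$, and the rank of a set is one more than the largest rank of its
elements. Ground terms have values in $\HF(K)$, given by $\val(c)=c$ and
$\val(s*s') = \{\val(s),\val(s')\}$. Let $\step$ be the least relation on
$\HF(K)$ with the following two kinds of steps.
\begin{itemize}
\item[-] \emph{Root steps:} $\val(l) \step \val(r)$ for each rule
  $l \to r$.
\item[-] \emph{Inner steps:} $U \step V$ if $U$ and $V$ are sets, every
  element of $U$ has a $\step$-successor in $V$, and every element of $V$
  has a $\step$-predecessor in $U$.
\end{itemize}
The second clause is the Egli--Milner lifting of a relation to sets. By
induction, $s \Rightarrow s'$ implies $\val(s) \step \val(s')$.

Our rules are described by a \emph{network}. This is a finite directed
multigraph whose vertices are the atoms. The vertices are partitioned into
\emph{modules}, and no edge leaves its module. Each module has an
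\emph{entry} $p$, by which we name it, and an \emph{exit}
$\bar p \neq p$. There are three classes of edges.

A \emph{plain} edge from $c$ to $d$ contributes the Class I rule
\[ c \;\to\; d. \]
A \emph{call} edge from $c$ to $d$ is labelled by a pair $(p,q)$ of modules
and contributes the Class II rules
\[ c \;\to\; p*q, \qquad\qquad \bar p * \bar q \;\to\; d. \]
Finally, one module $D$ consists of a single \emph{timer} edge from $D$ to
$\bar D$. It has a parameter $N \ge 1$ and contributes the Class III rules
\[ D \;\to\; \bar D^{[N]}, \qquad\qquad \bar D * \bar D \;\to\; \bar D. \]
We require that
\begin{equation}\label{labels}
\text{different call edges have different sets $\{p,q\}$, and none has the
set $\{D\}$.}
\end{equation}
The two branches of a call must finish simultaneously, as in the
synchronized alternating pushdown automata of Aizikowitz and
Kaminski~\cite{AK13}. Condition~\eqref{labels} will ensure that a call
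returns to the right place.

Each edge has a set of \emph{durations}: $\{1\}$ for a plain edge,
$\{N+1\}$ for the timer, and $2 + (\Lambda(p) \cap \Lambda(q))$ for a call
labelled $(p,q)$. Here $\Lambda(p)$ is the set of durations of paths from
$p$ to $\bar p$. A path may repeat vertices and edges, and a duration of a
path is a sum of durations, one for each edge traversed. This is a
well-founded definition, since whether $m$ is a duration of a call depends
only on durations at most $m-2$. Note that $0 \notin \Lambda(p)$.

\begin{lemma}\label{network}
For the rules of a network, atoms $c,d$ and $m \ge 0$, the following are
equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item some path from $c$ to $d$ has duration $m$;
\item $c \Rightarrow^m d$;
\item $c \step^m d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that (i) implies (ii) by induction on $m$. It suffices to consider
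one edge. A plain edge is a rule. For a call, the induction hypothesis
gives $c \Rightarrow p*q \Rightarrow^{m-2} \bar p * \bar q \Rightarrow d$.
For the timer, use $\bar D^{[j]} \Rightarrow \bar D^{[j-1]}$ for $j \ge 1$.
Taking values shows that (ii) implies (iii).

We show that (iii) implies (i), again by induction on $m$. The case $m=0$
is trivial. Let $c = u_0 \step \cdots \step u_m = d$. If an intermediate
$u_i$ is an atom, we cut the walk there and use induction. So assume that
$u_1,\dots,u_{m-1}$ are sets. The first and last steps involve atoms, so
they are root steps. All other steps are inner, because every rule has an
atom on one side. We distinguish cases by the first rule used.

\emph{Class I.} Then $m=1$, and the walk is a plain edge.

\emph{Class II.} Then $u_1 = \{p,q\}$ for a call edge $e$ that leaves $c$
and is labelled $(p,q)$, and $m \ge 2$. The set $u_{m-1}$ is the value of a
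left-hand side, so it consists of exits. Following elements through the
inner steps, we see that each of $p,q$ has a walk of length $m-2$ to an
element of $u_{m-1}$. Likewise, each element of $u_{m-1}$ ends such a walk
from $p$ or $q$. By induction these walks give paths of duration $m-2$.
A path stays in its module, which has only one exit. Therefore
$u_{m-1} = \{\bar p,\bar q\}$ and $m-2 \in \Lambda(p) \cap \Lambda(q)$.
By~\eqref{labels}, the last rule also belongs to $e$. So $e$ ends in $d$
and has duration~$m$.

\emph{Class III.} Then $c=D$ and $u_1 = \val(\bar D^{[N]})$, which is
$\bar D$ inside $N$ pairs of braces. The atom $\bar D$ has no successor.
By~\eqref{labels}, the only root step from any $\val(\bar D^{[j]})$ is
$\{\bar D\} \step \bar D$. By induction on $j \ge 1$, the only successor of
$\val(\bar D^{[j]})$ is therefore $\val(\bar D^{[j-1]})$. Hence
$d = \bar D$ and $m = N+1$.
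\end{proof}

\begin{lemma}\label{atom}
For the rules of a network, if $\step$ has a closed walk, then it has one
through an atom.
\end{lemma}

\begin{proof}
Choose a closed walk whose largest rank is as small as possible. If it
contains no atom, all its steps are inner. The union of the sets on the
walk is then a finite non-empty set in which every element has a successor.
This union contains a closed walk of smaller largest rank, a contradiction.
\end{proof}

We now build a network from the grammar $G$ and a number $n \ge 1$. By
repeating conjuncts, we may assume that for some $h \ge 1$ every production
$\rho$ of the second form has exactly $2^h$ conjuncts. We write them as
$B_{\rho,z} + B'_{\rho,z}$ with $z \in \{0,1\}^h$. Put
\[ \delta = 2h+4, \qquad \tau(i) = (\delta+1)\,i - \delta . \]

A \emph{clock} is a module $w$ with three routes from $w$ to $\bar w$: one
plain edge, a path of two plain edges, and a call labelled $(w,w)$. Thus
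$\Lambda(w) = \{1,2\} \cup (2+\Lambda(w))$ is the set of all positive
integers. A \emph{$p$-edge} is a call labelled $(p,w)$, where $w$ is a new
clock created for that edge. Its set of durations is $2+\Lambda(p)$.
Besides the clocks, the network has the following modules. Edges and paths
run from entry to exit unless stated otherwise.
\begin{enumerate}
\item For each $\rho$ and $z \in \{0,1\}^h$, the module $[\rho,z]$ is a
  $B_{\rho,z}$-edge followed by a $B'_{\rho,z}$-edge.
\item For each $\rho$ and each binary word $z$ with $0<|z|<h$, the module
  $[\rho,z]$ is one call labelled $([\rho,z0],[\rho,z1])$.
\item For each nonterminal $A$, the module $A$ has a plain edge if $A \to 1$
  is a production, and a call labelled $([\rho,0],[\rho,1])$ for each other
  production $\rho$ for $A$.
\item The timer $D$ has parameter $N = (\delta+1)n-5$.
\item The module $Z$ is a $D$-edge followed by a $Q$-edge.
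\item The module $S$ has a call labelled $(P,Z)$. It also has two routes
  \emph{back} from $\bar S$ to $S$: one plain edge, and a path of two plain
  edges.
\end{enumerate}
Condition~\eqref{labels} holds, and $N \ge 1$ because $\delta \ge 6$.

\begin{lemma}\label{gap}
From $n \ge 1$ one can compute rules $l_1 \to r_1,\dots,l_k \to r_k$ over
$*$ and a single atom $a$, in which only $r_1$ depends on $n$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item if $n \in W$, there is a term $s$ with $s \Rightarrow^m s$ for all
  sufficiently large $m$;
\item if $n \notin W$, then $\step$ has no closed walk.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (a) and (b) for the rules of the network above, in which only
$\bar D^{[N]}$ depends on~$n$. The modules of type 1 add $4$ to the
durations of the modules they call, and each of the $h$ levels of calls
above them adds $2$. So the edge of $A$ for a production $\rho$ has the
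durations
\[ \delta + \bigcap_{z \in \{0,1\}^h}
   \bigl(\Lambda(B_{\rho,z}) + \Lambda(B'_{\rho,z})\bigr). \]
Together with the plain edges, this gives equations for the sets
$\Lambda(A)$. They have a unique solution in sets of positive integers,
since membership again depends only on smaller numbers. The map $\tau$ is
injective, $\tau(1)=1$, and $\delta+\tau(i)+\tau(j) = \tau(i+j)$. Hence the
sets $\tau(L(A))$ satisfy the same equations, and $\Lambda(A) = \tau(L(A))$
for every nonterminal $A$. It follows that
\[ \Lambda(Z) = 2 + (N+1) + 2 + \Lambda(Q) = \tau(L(Q)+n). \]
So the call edge of $S$ has a duration if and only if $n \in W$.

If it has a duration $j$, Lemma~\ref{network} gives
$S \Rightarrow^{j+1} S$ and $S \Rightarrow^{j+2} S$. Every sufficiently
large number is a sum of copies of $j+1$ and $j+2$, which proves (a).

If $\step$ has a closed walk, then by Lemmas~\ref{atom} and~\ref{network}
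some non-empty closed path of the network has a duration. All modules other
than $S$ are acyclic graphs, and every cycle in $S$ uses its call edge. So
that edge has a duration, which proves (b).

It remains to replace the atoms $c_1,c_2,\dots$ of $K$ by terms over one
atom. Put $\kappa_0 = a$ and $\kappa_i = a * \kappa_{i-1}$, and replace
$c_i$ by $\kappa_i$ in all rules. This preserves (a). For (b), define
$\iota : \HF(K) \to \HF(\{a\})$ by $\iota(c_i) = \val(\kappa_i)$, and by
$\iota(U) = \{\iota(u) \mid u \in U\}$ for sets $U$. The atom $a$ is not in
the image of $\iota$. So $a$ is an element of every $\iota(c_i)$ and of no
$\iota(U)$. The $\iota(c_i)$ have different ranks. By induction on rank,
$\iota$ is injective.

Every step for the new rules is the image under $\iota$ of a step for the
old rules. This is clear for root steps. For an inner step $U' \step V'$,
it holds by induction for the steps between elements that justify it. Hence
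$U' = \iota(U)$ and $V' = \iota(V)$ for sets $U,V$, and $U \step V$ is an
inner step because $\iota$ is injective. So a closed walk for the new rules
pulls back to one for the old rules.
\end{proof}

\begin{theorem}\label{main}
CT modulo $C$ is $\Sigma^0_1$-complete, and so undecidable. This holds even
with one free constant, a fixed domain, a fixed $\theta_1$, and $\theta_2$
fixed on all variables but one.
\end{theorem}

\begin{proof}
Enumerating terms shows that the problem is in $\Sigma^0_1$. Given $n$,
take the rules of Lemma~\ref{gap} and put
\[ \theta_1 = \{x_1 \mapsto l_1,\dots,x_k \mapsto l_k\}, \qquad
   \theta_2 = \{x_1 \mapsto r_1,\dots,x_k \mapsto r_k\}. \]
The steps of $\Rightarrow$ are exactly the pairs
$\theta_1(t) \Rightarrow \theta_2(t)$ with
$t \in T(\{*\},\{x_1,\dots,x_k\})$.

Suppose $n \in W$. By (a), $\Rightarrow$ has a closed walk whose length is
a power of $2$. The terms that witness its steps satisfy the hypothesis of
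Lemma~\ref{fold}, so there is a common term.

Conversely, let $t$ be a common term. Since $C$-equivalent terms have the
same value, the step $\val(\theta_1(t)) \step \val(\theta_2(t))$ is a closed
walk. By (b), $n \in W$.
\end{proof}

\subsection{Regular theories}

Part (a) of Lemma~\ref{gap} uses no identities at all, while part (b) holds
for arbitrary finite sets. This leaves room for many theories besides~$C$.
Following~\cite{Olsak}, we consider identities
\[ c(x_1,\dots,x_k) \;\approx_E\; c(y_1,\dots,y_k), \]
where the $x_i,y_i$ are variables. We call this a \emph{loop identity} of
$E$ if $k \ge 1$, the $\Sig(E)$-term $c(z_1,\dots,z_k)$ contains exactly the
variables $z_1,\dots,z_k$, and $x_i \neq y_i$ for every $i$. Commutativity
is an example, and so is $f(x,y,z) \approx f(y,z,x)$.

We use the following case of Ol\v{s}\'ak's loop
lemma~\cite[Theorem~1.5]{Olsak}. \emph{Let an operation $c$ on a possibly
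infinite set satisfy an identity $c(x_1,\dots,x_k) = c(y_1,\dots,y_k)$ with
$x_i \ne y_i$ for all $i$. If a binary relation is closed under
coordinatewise application of $c$, and has closed walks of lengths $m$ and
$m+1$ through one element, then it contains a pair $(u,u)$.}

\begin{theorem}\label{regular}
Let $E$ be a finite regular theory with a loop identity. Suppose that
(i)~$E$ is flat, or (ii)~$\Sig(E)$ contains a free symbol $f$ of positive
arity. Then CT modulo $E$ is $\Sigma^0_1$-complete, even under the
restrictions of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Enumerating terms and equational proofs gives membership in $\Sigma^0_1$.
In case~(i) call every symbol \emph{opaque}, and in case~(ii) only $f$. By
regularity a loop identity has $k \ge 2$, so there is a symbol $g$ of arity
at least $2$. Let $x*y$ abbreviate the term $s = g(x,y,\dots,y)$ if $g$ is
opaque, and $f(s,\dots,s)$ otherwise. With this reading of $*$, define
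$\theta_1,\theta_2$ as in Theorem~\ref{main}, and let $X$ be their domain.

Suppose $n \in W$. Consider the relation on $E$-classes of ground terms
formed by the pairs $(\theta_1(t),\theta_2(t))$ with $t \in T(\Sig(E),X)$
non-ground. It is closed under the operation $c$ of the loop identity. By
Lemma~\ref{gap}(a), it has closed walks of two consecutive lengths through
one class. The loop lemma gives a common term.

For the converse, we interpret terms as finite, possibly empty, subsets of
$\HF(\{a\})$. The constant $a$ denotes $\{a\}$. A symbol of $\Sig(E)$ first
forms the union $U$ of its arguments, which is empty for a constant. It
returns $\{U\}$ if it is opaque and $U \neq \emptyset$, and it returns $U$
otherwise. This is a model of $E$: in both cases (i) and (ii), the two
sides of an identity denote the same function of the union of the sets
assigned to its variables. The operation $*$ sends $\{u\}$ and $\{v\}$ to
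$\{\{u,v\}\}$. So $l_i$ and $r_i$ denote $\{\val(l_i)\}$ and
$\{\val(r_i)\}$.

For $t \in T(\Sig(E),X)$, let $U_t$ and $V_t$ be the sets denoted by
$\theta_1(t)$ and $\theta_2(t)$. If $t$ is ground, both are empty. We claim
that otherwise both are non-empty and $U_t \step V_t$ is an inner step. For
a variable, this holds because $\val(l_i) \step \val(r_i)$. The claim
follows by induction, since a union of inner steps is an inner step, and
$U \step V$ gives the inner step $\{U\} \step \{V\}$. If $t$ is a common
term, then $U_t = V_t$, so $n \in W$ by Lemma~\ref{gap}(b).
\end{proof}

For regular flat theories, loop identities are the only source of
difficulty.

\begin{theorem}\label{dichotomy}
Let $E$ be finite, regular and flat. If $E$ has a loop identity, then CT
modulo $E$ is $\Sigma^0_1$-complete. Otherwise it is in
\textbf{\textup{P}}. Given $E$, one can decide which case holds.
\end{theorem}

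\begin{proof}
The first assertion is part of Theorem~\ref{regular}. For the others,
choose a variable $x_u$ for each term $u$, so that $x_u = x_v$ exactly when
$u \approx_E v$. Then
\begin{equation}\label{abstraction}
f(u_1,\dots,u_k) \approx_E g(v_1,\dots,v_l) \quad\text{iff}\quad
f(x_{u_1},\dots,x_{u_k}) \approx_E g(x_{v_1},\dots,x_{v_l}).
\end{equation}
From right to left, instantiate. From left to right, replace each argument
$u$ of the root by $x_u$ throughout an equational proof. Steps below the
root disappear, and steps at the root remain instances of the same
identities.

An equational proof that starts from a symbol applied to variables visits
only such terms, over the same variables. So the valid identities of the
form on the right of~\eqref{abstraction} make up a computable finite table,
up to renaming. For fixed $E$, this table and~\eqref{abstraction} decide
$\approx_E$ bottom-up in polynomial time.

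Suppose an instance has a common term, but no variable is one. Let
$f(t_1,\dots,t_k)$ be a smallest common term. The $t_i$ are non-ground,
since $\Sig(E)$ has no constants, so
$\theta_1(t_i) \not\approx_E \theta_2(t_i)$ for all~$i$.
By~\eqref{abstraction}, $E$ has a loop identity with
$c = f(z_1,\dots,z_k)$. Hence, if $E$ has no loop identity, it suffices to
test the variables.

Finally, any loop identity gives an instance $z_i \mapsto x_i$,
$z_i \mapsto y_i$, with the $x_i,y_i$ read as free constants, in which $c$
is a common term and no variable is. By the last paragraph, $E$ then has a
loop identity that appears in the table.
\end{proof}

\noindent
\underline{Example 2}: Let $E$ say that $f$ is invariant under a group
$\Gamma$ of permutations of its arguments. Then CT is undecidable exactly
when some element of $\Gamma$ moves every argument. So CT is undecidable
modulo $f(x,y,z) \approx f(y,z,x)$, and in \textbf{P} modulo
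$f(x,y,z) \approx f(x,z,y)$.

\begin{corollary}
CT is in \textbf{\textup{P}} for $AC$, and for the theory with one free
unary symbol and no identities. It is undecidable for their disjoint union.
\end{corollary}

\begin{proof}
Modulo $AC$, a ground term is a vector of multiplicities of constants. A
common term is a non-zero solution of
$\sum_{x} m_x(\theta_1(x)-\theta_2(x)) = 0$ in non-negative integers. The
system is homogeneous, so a non-negative rational solution with
$\sum_x m_x = 1$ suffices, and linear programming applies. The other claims
follow from Theorems~\ref{dichotomy} and~\ref{regular}(ii).
\end{proof}

By contrast, $AC$-unification remains decidable when free symbols are
added~\cite{BS01}. Theorem~\ref{regular}(ii) applies equally if the $AC$
symbol has a unit or is idempotent.

\subsection{Injective substitutions}

The networks above choose between rules as they run. The next theorem shows
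that such nondeterminism is necessary, in both directions of time.

\begin{theorem}\label{injective}
CT modulo $C$ is decidable for instances in which $\theta_1$ or $\theta_2$
is injective.
\end{theorem}

\begin{proof}
By symmetry, let $\theta_1$ be injective. We work with $C$-classes of
ground terms and write $\theta_1(t) \leadsto \theta_2(t)$ for
$t \in T(\{*\},X)$. Call such a step a root step if $t$ is a variable. The
factors of a product are unique up to order. So a walk of positive length
without root steps \emph{splits} into two walks of the same length, from
the factors of its first class to the factors of its last. Let $F$ be the
finite set of classes of subterms of the values of $\theta_1$ and
$\theta_2$. For $p,q \in F$ put
\[ \Delta(p,q) = \{\, m \ge 0 \mid p \leadsto^m q \,\}. \]

There is a common term if and only if some $\Delta(p,p)$ contains a power
of $2$. The ``if'' direction is Lemma~\ref{fold}. Conversely, a common term
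gives a closed walk of length $1$. Take a smallest $u$ that lies on a closed
walk whose length $m$ is a power of $2$. If this walk had no root step, it
would split, and a factor of $u$ would lie on a closed walk of length $2m$.
So the walk passes through some $\theta_1(x) \in F$.

Next, $\Delta$ is the least family of sets of numbers, indexed by
$F \times F$, such that
\begin{enumerate}[label=(\alph*),nosep]
\item $0 \in \Delta(p,p)$, and $1 \in \Delta(\theta_1(x),\theta_2(x))$ for
  $x \in X$;
\item $\Delta(p,q) + \Delta(q,r) \subseteq \Delta(p,r)$;
\item $\Delta(p_1,q_1) \cap \Delta(p_2,q_2) \subseteq
  \Delta(p_1*p_2,\,q_1*q_2)$ whenever both products lie in $F$.
\end{enumerate}
Clearly $\Delta$ has these properties. To see that it is least, take a walk
of length $m \geq 1$ from $p$ to $q$, and use induction on $m$ and then on
the size of $p$. If the walk has a root step, cut it before and after that
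step and use (a) and (b). Otherwise split it and use (c).

Let $\Delta_j$ be the closure under (b) of the finite sets
$\Delta(p,q) \cap [0,j]$. These finite sets are computable, since $t$ is no
larger than $\theta_1(t)$. Each $\Delta_j(p,q)$ is the set of weights of the
paths from $p$ to $q$ in a finite weighted graph, so it is effectively
ultimately periodic. For $j \ge 1$, the family $\Delta_j$ is contained in
$\Delta$ and satisfies (a) and (b). Hence $\Delta_j = \Delta$ if and only if
$\Delta_j$ satisfies (c), and this is decidable.

Since $\theta_1$ is injective, each class has at most one successor. So
$\Delta(q,q)$ consists of the multiples of one number, possibly $0$, and a
non-empty $\Delta(p,q)$ equals $\min \Delta(p,q) + \Delta(q,q)$. It follows
that $\Delta_j = \Delta$ for large $j$, and we can compute $\Delta$ by
trying $j = 1,2,\dots$ in turn. Finally, it is decidable whether an
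ultimately periodic set contains a power of $2$, because the powers of $2$
are ultimately periodic modulo any number.
\end{proof}

\section{Common Equation Problem}

For string rewriting systems, CT reduces to CE~\cite{AHN17}. Modulo $C$ no
such reduction exists, because CE is easy.

\begin{theorem}\label{ce}
Two substitutions with the same domain have a common equation modulo $C$ if
and only if neither is injective. CE modulo $C$ is in \textbf{\textup{P}}.
\end{theorem}

\begin{proof}
A common equation shows that neither substitution is injective. Conversely,
suppose $\theta_1(u) \approx_C \theta_1(u')$ and
$\theta_2(v) \approx_C \theta_2(v')$, where $u \not\approx_C u'$ and
$v \not\approx_C v'$. Consider the equation
\[ (u*v)*(u'*v') \;\approx^?\; (u'*v)*(u*v'). \]
The substitution $\theta_1$ unifies the two sides with the outer factors in
the order shown, and $\theta_2$ unifies them with the outer factors
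exchanged. The equation is not trivial, because $u*v$ is equivalent to
neither $u'*v$ nor $u*v'$.

It remains to test whether a substitution $\theta$ is injective. Suppose it
is not, and take inequivalent terms of least total size with equivalent
images. If both were products, their factors could be paired so as to have
equivalent images, and one of these pairs would be inequivalent and
smaller. So one of the terms is a variable. Hence $\theta$ fails to be
injective exactly when two different variables have equivalent values, or
some value is a product whose factors both lie in the image of
$T(\{*\},X)$ modulo~$C$. A subterm of a value lies in this image exactly
when it is equivalent to a value or is a product whose factors both lie in
the image. This can be checked bottom-up in polynomial time.
\end{proof}

Theorems~\ref{injective} and~\ref{ce} together link the two duals of
unification.

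\begin{corollary}
Modulo $C$, CT is decidable for pairs of ground substitutions that have no
common equation.
\end{corollary}

\section*{Appendix}

We prove Lemma~\ref{grammar}. Je\.{z} and Okhotin~\cite{JO10} showed the
following. \emph{Let $k \ge 2$, and let a trellis automaton recognize a
language $V \subseteq \{0,\dots,k-1\}^+$ in which no word begins with $0$.
Then the set of numbers whose base-$k$ notation lies in $V$ is generated by
a unary conjunctive grammar.} Trellis automata recognize all linear
conjunctive languages without the empty word~\cite{Okh04}, and these
include intersections of two linear context-free languages. The grammar can
be put in binary normal form~\cite{Okh01}. As in~\cite{JO10}, we apply the
theorem to computation histories.

Fix a Turing machine $M$ that accepts a $\Sigma^0_1$-complete subset of
$\{\alpha,\beta\}^+$, and let accepting configurations repeat. Let $V$
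consist of the words
\[ \gamma_1^R \,\#\, \gamma_3^R \,\#\, \cdots \,\#\, \gamma_{2m+1}^R \;\$\;
   \gamma_{2m} \,\#\, \cdots \,\#\, \gamma_2 \,\#\, \gamma_0 , \]
where $\gamma_0 \vdash \gamma_1 \vdash \cdots \vdash \gamma_{2m+1}$ is an
accepting computation and $R$ denotes reversal. In $\gamma_0 = q_0 w$, the
input $w$ is written with two marked letters that are used nowhere else.
The language $V$ is an intersection of two linear context-free
languages~\cite{BB74}: one checks the steps
$\gamma_{2i} \vdash \gamma_{2i+1}$, and the other checks the remaining steps
and the first and last configurations.

Let the unmarked symbols be the digits $1,\dots,b-1$ and the marked letters
the digits $b$ and $2b$, in base $3b$. By taking a disjoint union of two
grammars, we obtain $G$ in which $L(P)$ is the set of numbers with notation
in $V$, and $L(Q)$ is the set of numbers with notation in
$\{1,\dots,b-1\}^+\,0^*$. For an input $w$, let $n_w$ be the number denoted
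by its marked copy.

If $M$ accepts $w$, then $V$ contains a word that consists of an unmarked
prefix $u$ followed by the marked $w$. The word $u\,0^{|w|}$ denotes some
$y \in L(Q)$, and $y + n_w \in L(P)$. So $n_w \in W$.

Conversely, suppose $y \in L(Q)$ and $y+n_w \in L(P)$. Then the notation of
$y + n_w$ encodes an accepting computation on some input $w'$. The digits
of $y$ are less than $b$, and those of $n_w$ are $b$ or $2b$, so the
addition has no carries. Rounding every digit of the sum down to a multiple
of $b$ therefore gives $n_w$. By the form of $V$, it also gives $n_{w'}$.
Hence $w = w'$, and $M$ accepts $w$.

Thus $W$ is $\Sigma^0_1$-hard. It is in $\Sigma^0_1$ because $L(P)$ and
$L(Q)$ are decidable. \qed

\end{document}
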